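# Twists along the depth obstruct consensus in coupled linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning couples neural networks through their parameters, in the expectation that diffusion will merge them. Here we ask whether it can always merge networks that have already learned the same thing. We consider linear networks with weight decay, a common loss and a unique optimal input–output map. The coupling energy of two optimally trained units is then exactly that of a matrix spin chain running along the depth. For two sufficiently wide units this gives a complete answer: an energy barrier can separate them from consensus if and only if they have at least four hidden layers and the optimal map has rank at least two. The barrier protects a state in which the hidden features of one unit make a full turn relative to those of the other. At these depths and ranks, and at weak coupling, such states exist for every spectrum, every width and every connected interaction graph. Averaging their weights reverses the sign of two learned modes. With at most two hidden layers, sufficiently wide trained units meet no barrier on any graph. For the whitened square loss with a target of rank at least two and small weight decay $\gamma$, twisted states also exist at any coupling $\sigma\ge\gamma$, once the depth exceeds a constant times $[1+\log(\sigma/\gamma)]^2$.

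---

Identical units that attract each other need not synchronize. A ring of phase oscillators can settle in a twisted state, where the phase winds around the ring and no small rearrangement undoes it [1]. Oscillators with values in a rotation group do the same [2]. The known remedy is to give the units more room. Orthonormal $r$-frames in $\mathbb R^n$ synchronize from almost every initial condition, on every connected graph, when $n$ is large enough [3], and the sharp condition is $n\ge r+2$ [4].

Arola-Fernández and Lacasa [5] studied a collective system whose units are whole neural networks, diffusively coupled parameter by parameter. They reduced each unit to one real magnetization and found multistability in deep ensembles, which they related to the stability of the zero network under weight decay (see also [6]). They proposed the interaction topology and a complex order parameter as directions for further work. A scalar reduction discards the orientation of the hidden features. This orientation matters in model merging, where hidden layers are aligned before weights are averaged [7]. Can diffusion alone perform the alignment? Does width remove the obstructions, as it does for oscillators? In this Letter we show that, for linear networks, the answers depend sharply on depth. The layers of two units close into a ring, because the units share their inputs and outputs. From four hidden layers on, this ring can hold a twist that no width removes.

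**Collective learning model –** We take the model of [5] in continuous time, with $N\ge2$ linear units. Each has $D\ge1$ hidden layers of width $n$, and so $L=D+1$ weight matrices $\theta=(\Theta_1,\dots,\Theta_L)$. It computes $W(\theta)=\Theta_L\cdots\Theta_1$. All units have the same local loss
$$\mathcal L(\theta)=\ell(W(\theta))+\tfrac\gamma2|\theta|^2,$$
where $\ell\ge0$ is smooth, $\gamma>0$, and $|\cdot|$ is the Frobenius norm. They interact through a connected supra-network with symmetric weights $q_{ij}\ge0$:
$$\dot\theta_i=-\nabla\mathcal L(\theta_i)+\frac\sigma N\sum_jq_{ij}(\theta_j-\theta_i).\tag{1}$$
This is the gradient flow of
$$F=\sum_i\mathcal L(\theta_i)+\sigma E,\qquad E=\frac1{2N}\sum_{i<j}q_{ij}|\theta_i-\theta_j|^2 .$$

A state is a *consensus* if all $\theta_i$ coincide. It is *free* if some continuous path leads from it to a consensus without $F$ ever exceeding its initial value. It is *locked* if it lies in a compact set, its *trap*, that contains no consensus and on whose boundary $F$ is strictly larger than at the state.

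No state is both free and locked. The flow from a locked state never leaves the trap, and the trap contains a local minimum of $F$. Locking survives small changes of the state and of each unit's loss. It therefore has positive probability under Gaussian initialization, and it persists when the units hold slightly different private data.

**Effective spin chain –** Call a state *trained* if every $\theta_i$ is a global minimizer of $\mathcal L$. In this section we assume that all global minimizers compute the same nonzero map. We write its thin singular value decomposition as
$$W_*=US^LV^\top,\qquad S=\operatorname{diag}(s_1\ge\dots\ge s_r>0).$$
For the whitened square loss $\ell=\frac12|W-\delta|^2$, with $1\le\operatorname{rank}\delta\le n$, the assumption holds for all small $\gamma$, because weight decay acts on each singular value separately [8].

The minimizers are exactly the networks
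$$\Theta_d=Q_dSQ_{d-1}^\top,\qquad Q_0=V,\quad Q_L=U,\tag{2}$$
where $Q_1,\dots,Q_D$ are arbitrary *frames*, that is, $n\times r$ matrices with orthonormal columns (App. A.I). For two trained units, define the overlaps $C_d=Q_{i,d}^\top Q_{j,d}$. They are contractions, and $C_0=C_L=I$. With $\langle X,Y\rangle=\operatorname{tr}(SXSY^\top)$ and $\nu=\operatorname{tr}S^2$, we have
$$|\theta_i-\theta_j|^2=2\,[L\nu-h(C)],\qquad h(C)=\sum_{d=1}^L\langle C_{d-1},C_d\rangle .\tag{3}$$
Every edge of the supra-network thus carries a ferromagnetic chain with both ends pinned at the identity. We distinguish two scenarios.

*Few layers or a single mode –* Here width removes all barriers (App. A.II).

**Theorem 1.** *Let $n>r+2\nu/s_r^2$, which reads $n>3r$ for a flat spectrum. For every $\sigma>0$, all trained states are free in each of the following cases:*

- *(a) $D\le2$;*
- *(b) $r=1$;*
- *(c) $D=3$ and the supra-network is a tree.*

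For $D=1$ and a flat spectrum, Eq. (3) is the oscillator energy of [3,4], and [4] gives the better width $r+2$. For $D\ge2$ the energy is quartic in the frames, and those results do not apply.

*Deep networks with several modes –* Here no width and no topology helps (App. A.III and A.IV).

**Theorem 2.** *Let $D\ge4$ and $n\ge r\ge2$, with $S$ arbitrary. There are two minimizers $\theta_A,\theta_B$ of $\mathcal L$ with the following property. Split the units into two nonempty groups, and assign $\theta_A$ to one and $\theta_B$ to the other. The resulting state is locked for all sufficiently small $\sigma>0$, and the $2^{N-1}-1$ splits have disjoint traps. Moreover, for some $p_\pm>0$,*
$$W\!\left(\tfrac{\theta_A+\theta_B}2\right)=U\operatorname{diag}\big(s_1^L,\dots,s_{r-2}^L,\,-p_+,\,-p_-\big)V^\top.\tag{4}$$

For a pair of units, or any tree, the two theorems cover every case. Under the width condition of Theorem 1, **some trained state is locked at some coupling if and only if $D\ge4$ and $r\ge2$.**

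The mechanism is simplest for $r=2$ and $s_1=s_2$. The overlap $C_d$ is then the rotation by $2\pi d/L$, which is the twisted ring of [1] laid along the depth. In a ring of oscillators, an extra dimension lets the twist slide off. Here the spin is an overlap, so moving a frame into unused neurons only shortens the spin. Shortening costs energy when neighbouring spins differ by less than a right angle, that is, when $L\ge5$. The same threshold holds for every spectrum, although the twist is no longer uniform.

This example has a direct counterpart in the effective theory of [5]. Take $2\times2$ layers and $\ell=\frac12|W-\delta I|^2$ with $\delta>0$. Let every layer of unit $i$ be multiplication by $m_i\in\mathbb C$. Eq. (1) preserves this form and becomes
$$\dot m_i=\delta\,\overline{m}_i^{\,D}-|m_i|^{2D}m_i-\gamma m_i+\frac\sigma N\sum_jq_{ij}(m_j-m_i).$$
On the real axis this is their deformed Ginzburg–Landau equation. In the plane it is a clock model with $D+1$ equivalent wells, and twisted units occupy adjacent wells.

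*Learning the opposite –* Two twisted units compute the same map, but the twist changes what others learn from them. Couple two such units and a third that has no data ($\ell=0$), all to all with $q_{ij}=1$. For $r=2$, $s_1=s_2$ and $D\ge4$, there are local minima of $F$ at which the third unit computes
$$W(\theta_3)=-\left(\frac{2\sigma\cos(\pi/L)}{3\gamma+2\sigma}\right)^{L}\big[W_*+o(1)\big],\qquad\sigma\to0\tag{5}$$
(App. A.IV). To leading order, it ranks the outputs in the reverse order of both its teachers.

**Strong coupling –** The experiments of [5] reach $\sigma\gg\gamma$, where the units deform and Eq. (2) no longer applies. The twist can still be defined. Interpolating linearly between the weights of two units traces a nearly closed path of input–output maps. If these maps stay invertible on the learned modes, the path has a class in $\pi_1(GL_r^+)$. This group is $\mathbb Z$ for $r=2$ and $\mathbb Z_2$ for $r\ge3$. The class protects the twist at any coupling, given enough depth (App. A.V).

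**Theorem 3.** *Let $\ell=\frac12|W-\delta|^2$, where $\delta$ has rank $r\ge2$ and smallest nonzero singular value $\delta_r$. There is a constant $K$, depending only on $\delta$ and the supra-network, with the following property. Suppose that $n\ge r$, $0<\gamma\le\delta_r^2/8$, $\sigma\ge\gamma$ and*
$$D\ge K\,[1+\log(\sigma/\gamma)]^2 .$$
*Then there are $2^{N-1}-1$ locked states with disjoint traps. Along the flow from each of them, every unit has $\ell\le K\gamma$ at all times.*

For large $D$, locking therefore persists up to at least $\sigma=\gamma\,e^{c\sqrt D}$, with $c>0$ independent of the width.

**Discussion –** Coupled linear networks have a form of multistability that needs no disorder in the data, no collapsed unit and no cycle in the supra-network. By Theorem 1(b), wide trained units with a single mode do not show it. Its origin is that two modes can rotate into each other from layer to layer.

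Several questions remain. For $D=3$ and $r\ge2$, we have not decided whether supra-networks with cycles can lock sufficiently wide trained units. Theorem 1 excludes barriers, but it does not assert that every trajectory reaches consensus. The twisted basins have positive measure, but we do not estimate their size. Finally, all our proofs concern linear activations. The loop in Theorem 3 can also be formed from the input–output Jacobians of nonlinear networks, which suggests a way to look for twists there.

## Appendix A: Analytical results

### I. Derivation of the effective chain

The chain rule gives $(\nabla_{\Theta_d}\ell)\,\Theta_d^\top=\Theta_{d+1}^\top\nabla_{\Theta_{d+1}}\ell$. At a minimizer, $\nabla_{\Theta_d}\ell=-\gamma\Theta_d$. The layers are therefore balanced in the sense of [9]:
$$\Theta_d\Theta_d^\top=\Theta_{d+1}^\top\Theta_{d+1}.$$
Hence $W_*^\top W_*=(\Theta_1^\top\Theta_1)^L$, so $\Theta_1=Q_1SV^\top$ for some frame $Q_1$. Balance gives $\Theta_d=Q_dSQ_{d-1}^\top$ by induction, and $W=W_*$ forces $Q_L=U$.

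Conversely, all networks of the form (2) have the same product and the same norm, so all are minimizers. Since $Q_d=\Theta_dQ_{d-1}S^{-1}$, the frames are continuous functions of the weights. Expanding the square gives Eq. (3).

### II. Absence of barriers: proof of Theorem 1

On trained states, lowering $F$ means raising $H=\sum_{i<j}q_{ij}h(C^{ij})$, where $C^{ij}$ is the chain of the edge $(i,j)$. Fix a trained state, at which $H=H_0$. The trained states with $H\ge H_0$ form a compact semialgebraic set. Such a set has finitely many path components, each compact and relatively open [10].

Let $\mathcal K$ be the set of maximizers of $H$ on the component of the given state. Each point of $\mathcal K$ is a local maximum of $H$ among trained states. A path that starts in $\mathcal K$, and along which $H$ does not decrease, stays in $\mathcal K$. It suffices to find a consensus in $\mathcal K$.

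*Second variation.* Put $\|X\|^2=\langle X,X\rangle$ and $\epsilon(X)=\nu-\|X\|^2$. From $2s_ks_l\le s_k^2+s_l^2$, every contraction satisfies
$$\epsilon(X)\ge\tfrac12\operatorname{tr}\big[S^2(2I-XX^\top-X^\top X)\big]\ge s_r^2\,(r-|X|^2)\ge0.\tag{A1}$$

As in [4], we average over a random direction common to all units. Let $P_i$ be the frames of one layer, and let $\Gamma$ be a standard Gaussian $n\times r$ matrix. Set $\Gamma_i=(I-P_iP_i^\top)\Gamma$, and move $P_i$ along the curve of frames
$$(P_i+\tau\Gamma_i)(I+\tau^2\Gamma_i^\top\Gamma_i)^{-1/2}.$$
Write $X=P_i^\top P_j$. Then $\mathbb E\,\Gamma_i^\top\Gamma_j=(n-2r+|X|^2)I$ and $\mathbb E\,\Gamma_i^\top\Gamma_i=(n-r)I$. The mean $\tau^2$ coefficient of the overlap is therefore $(n-r)(I-X)-(r-|X|^2)I$.

Let $G$ be the sum of the two overlaps adjacent to $X$ in its chain. At a local maximum,
$$\sum_{i<j}q_{ij}\,\chi(G,X)\le0,\qquad\chi(G,X)=(n-r)\langle G,I-X\rangle-(r-|X|^2)\langle G,I\rangle.\tag{A2}$$
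By hypothesis, $\kappa=n-r-2\nu/s_r^2$ is positive.

*Case $D=1$.* Here $G=2I$ and $\langle2I,I-X\rangle=\|I-X\|^2+\epsilon(X)$. By (A1),
$$\chi(2I,X)\ge(n-r)\|I-X\|^2.\tag{A3}$$
So (A2) forces $X=I$ on every edge, which is consensus.

*Case $D=2$.* Let $X,Y$ be the two overlaps of an edge. We have
$$\langle I+Y,I-X\rangle+\langle I+X,I-Y\rangle=\|X-Y\|^2+\epsilon(X)+\epsilon(Y).$$
Using (A1) and $\langle G,I\rangle\le2\nu$, we get
$$\chi(I+Y,X)+\chi(I+X,Y)\ge(n-r)\|X-Y\|^2+\kappa\,[\epsilon(X)+\epsilon(Y)].$$
Adding (A2) for the two layers gives $X=Y$ and $\epsilon(X)=0$ on every edge. By (A1), $X$ is orthogonal. All frames of a layer therefore span the same subspace.

Since $n\ge2r$, there is a frame $P^\perp$ orthogonal to that subspace. In both layers, replace $P_i$ by $\sqrt{1-\tau}\,P_i+\sqrt\tau\,P^\perp$. Both overlaps become $X+\tau(I-X)$, and $h$ increases by
$$2\tau\,\epsilon(X)+\tau^2\|I-X\|^2=\tau^2\|I-X\|^2 .$$
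Local maximality forces $X=I$ on every edge.

*Case $r=1$.* Suppose that a state of $\mathcal K$ has all layers before $d$ synchronized. In layer $d$ we then have $G=1+C_{d+1}\ge0$ and $\chi(G,X)=\frac G2\chi(2,X)$. By (A2) and (A3), $C_d=1$ on every edge with $G>0$.

These edges divide the units into clusters, each with one unit vector in layer $d$. Move these vectors continuously on the sphere until they coincide. Edges between clusters have $G=0$, so $H$ does not change. We stay in $\mathcal K$, and layer $d$ is now synchronized. Induction on $d$ completes this case.

*Case $D=3$ on a tree.* Removing an edge $(i,j)$ splits the tree in two. Rotating one layer of all the units on the side of $j$ changes only the overlap $C$ of that edge in that layer. Any path of contractions starting at $C$ can be realized in this way. Indeed, since $n\ge2r$, polar decomposition gives
$$P_j=P_iC+P'(I-C^\top C)^{1/2}$$
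with $P'$ a frame orthogonal to $P_i$. Varying $C$ gives a path of frames, which lifts to a path in $O(n)$.

The chain $(X,Y,Z)$ of the edge has $h=\langle I+Y,X+Z\rangle$, which is affine in each variable. In $\mathcal K$, each variable therefore maximizes $h$ over all contractions, given the other two. It can be moved along a segment to any other maximizer without leaving $\mathcal K$. We first move $Z$ to $X$, and then move $Y$ to an orthogonal maximizer.

Let $M=S(I+Y)S=\sum_k\zeta_ku_kv_k^\top$ be a singular value decomposition with $\zeta_k>0$. Since $X$ maximizes $\operatorname{tr}(X^\top M)$, we have $X^\top u_k=v_k$. For any skew matrix $\Xi$, the direction $\dot Y=(I+Y)S\Xi S(I+Y)$ is tangent to $O(r)$, because $Y^\top\dot Y$ is skew. Optimality of $Y$ gives
$$0=\langle\dot Y,X\rangle=\operatorname{tr}(\Xi\,MX^\top M).$$
So $MX^\top M=\sum_k\zeta_k^2u_kv_k^\top$ is symmetric. Taking square roots of singular values commutes with transposition, so $M$ is symmetric too.

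Hence $Y$ is symmetric and $M\succeq0$. Now $I$ is a maximizer for both $X$ and $Z$, and we move them there. Then $Y$ must maximize $\operatorname{tr}(S^2Y)$, so $Y=I$. Repeating this on each edge yields a consensus in $\mathcal K$. ∎

### III. Construction and stability of the twist

Conjugating a chain by an orthogonal matrix that commutes with $S$ preserves $h$. We call the set of these conjugates its *orbit*. Let $R(\phi)$ be the planar rotation by $\phi$.

**Proposition.** *Let $r\ge2$ and $L\ge5$. There are angles $0=\phi_0<\dots<\phi_L=2\pi$ such that the orbit $\mathcal T$ of the chain $C_d^*=I_{r-2}\oplus R(\phi_d)$ is a strict local maximum of $h$. That is, $h(C)<h(C^*)$ for every chain of contractions with $C_0=C_L=I$ that is close to $\mathcal T$ but not in it.*

We use a standard positivity criterion for Jacobi matrices.

**Lemma.** *Let $(\mathcal Ju)_d=c_du_d-k_du_{d-1}-k_{d+1}u_{d+1}$ for $1\le d\le D$, with all $k_d>0$. Suppose that $\psi_0,\psi_L\ge0$, and that $\psi_d>0$ and $(\mathcal J\psi)_d\ge0$ for $1\le d\le D$. Then the form $\sum_du_d(\mathcal Ju)_d$, with $u_0=u_L=0$, is nonnegative. Its null vectors are multiples of $\psi$, and it is positive definite if $\psi_0>0$.*

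Indeed, the form equals
$$\sum_{d=2}^Dk_d\psi_d\psi_{d-1}\Big(\frac{u_d}{\psi_d}-\frac{u_{d-1}}{\psi_{d-1}}\Big)^2+\sum_{d=1}^D\frac{(\mathcal J\psi)_d}{\psi_d}u_d^2+\frac{k_1\psi_0}{\psi_1}u_1^2+\frac{k_L\psi_L}{\psi_D}u_D^2 .$$

We now prove the Proposition. Write $a=s_{r-1}\ge b=s_r$, $S_0=\operatorname{diag}(a,b)$, $A=a^2+b^2$ and $B=2ab$.

*Step 1: the angles.* Within the plane of the last two modes, a bond contributes $A\cos\phi\cos\phi'+B\sin\phi\sin\phi'$ to $h$. This is the anisotropic XY chain, whose stationarity equations are known to be integrable [11]. Its first integral is the mixed derivative of the bond,
$$j(\phi,\phi')=B\cos\phi\cos\phi'+A\sin\phi\sin\phi'=\rho\cos(\phi'-\alpha).$$
Here $\rho e^{i\alpha}=B\cos\phi+iA\sin\phi$, with $\rho\ge B$ and $|\alpha-\phi|<\pi/2$. For $0\le\mu\le B$, define
$$f_\pm(\phi)=\alpha\pm\arccos(\mu/\rho).$$

If $\mu<B$, then $j(\phi,\phi)>\mu$. So $f_+(\phi)$ and $f_-(\phi)$ are the unique solutions of $j(\phi,\cdot)=\mu$ in $(\phi,\phi+\pi)$ and $(\phi-\pi,\phi)$ respectively. Since $j$ is symmetric, $f_+$ and $f_-$ are mutually inverse smooth maps, and hence $f_+'>0$.

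The iterate $f_+^L(0)$ is continuous in $\mu$. It equals $0$ at $\mu=B$, and it equals $L\pi/2>2\pi$ at $\mu=0$. This is where we use $L\ge5$. Choose $\mu\in(0,B)$ with $f_+^L(0)=2\pi$, and set $\phi_d=f_+^d(0)$.

For integers $l$ we have $f_-(l\pi-\phi)=l\pi-f_+(\phi)$. Hence $\phi_{L-d}=2\pi-\phi_d$. For even $L$, also $\phi_{L/2-1}=\pi-\phi_1$.

*Step 2: the local field.* Put $R_d=R(\phi_d)$ and $R_d^{1/2}=R(\phi_d/2)$. Since $\phi_{d\pm1}=f_\pm(\phi_d)$, we have $R_{d-1}+R_{d+1}=(2\mu/\rho_d)R(\alpha_d)$. Multiplying out gives
$$S_0(R_{d-1}+R_{d+1})S_0=2R_d^{1/2}\operatorname{diag}(\lambda_d^+,\lambda_d^-)R_d^{1/2},\qquad\lambda_d^\pm=\frac{\mu B}{2\rho_d^2}\big[A\pm(a^2-b^2)\cos\phi_d\big].\tag{A4}$$
These numbers are positive, and taking operator norms shows that $\lambda_d^\pm\le a^2$.

Consequently $C_d^{*\top}S(C_{d-1}^*+C_{d+1}^*)S$ is symmetric and positive definite. Symmetry says that $C^*$ is a critical point of $h$ on $O(r)^D$. To use positivity, write a chain of contractions near $\mathcal T$ in polar form, $C_d=O_d(I-P_d)$ with $P_d\succeq0$. Then, for some $c>0$,
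$$h(C)=h(O)-\sum_d\operatorname{tr}\big[P_dO_d^\top S(O_{d-1}+O_{d+1})S\big]+\mathcal O(|P|^2)\le h(O)-c\sum_d\operatorname{tr}P_d .$$

It remains to show that the Hessian of $-h$ on $O(r)^D$ is nonnegative at $C^*$, with null vectors tangent to $\mathcal T$. Taylor's formula normal to the compact manifold $\mathcal T$ then gives the Proposition.

Perturb $C_d^*$ to $e^{\xi_d}C_d^*$, with $\xi_d$ skew and $\xi_0=\xi_L=0$. The perturbations split into blocks: one for each pair of untwisted axes, one for the twisted plane, and one mixing that plane with each untwisted axis. Sign changes of the untwisted axes fix $C^*$, preserve $h$, and act on these blocks by distinct characters. The Hessian therefore has no terms between different blocks.

*Step 3: the unmixed blocks.* Rotations by angles $u_d$ in the plane of two untwisted axes $k,l$ lower $h$, to second order, by
$$\sum_d\big[(s_k^2+s_l^2)u_d^2-2s_ks_lu_du_{d-1}\big]\ge s_ks_l\sum_d(u_d-u_{d-1})^2 .$$
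This form is positive definite.

In the twisted plane, the Hessian is a Jacobi form with $k_d=j(\phi_{d-1},\phi_d)=\mu>0$. Eq. (A4) shows that every sequence of iterates of $f_+$ solves the stationarity equations. Differentiating with respect to the starting point, $\psi_d=(f_+^d)'(0)>0$ solves their linearization. By the Lemma, this block is positive definite.

*Step 4: the mixed blocks.* Let $e_k$ be an untwisted axis and put $t=s_k\ge a$. Take $\xi_d=v_de_k^\top-e_kv_d^\top$, with $v_d$ in the twisted plane. To second order, $h$ decreases by
$$\sum_d\Big[t^2|v_d|^2+\tfrac12v_d^\top\Omega_dv_d-t\,v_d^\top(S_0+R_dS_0R_{d-1}^\top)v_{d-1}\Big],\tag{A5}$$
where $\Omega_d=S_0(R_{d-1}+R_{d+1})S_0R_d^\top$ is symmetric by (A4).

Put $x_d=\cos(\phi_d/2)$ and $y_d=\sin(\phi_d/2)$. Direct multiplication gives
$$\tfrac12(S_0+R_dS_0R_{d-1}^\top)=R_d^{1/2}\operatorname{diag}(k_d^+,k_d^-)R_{d-1}^{-1/2},\tag{A6}$$
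where
$$k_d^+=a\,x_dx_{d-1}+b\,y_dy_{d-1},\qquad k_d^-=b\,x_dx_{d-1}+a\,y_dy_{d-1}.$$
With $\beta_d=\frac12(\phi_d-\phi_{d-1})\in(0,\frac\pi2)$ and $z_d=\cos\frac12(\phi_d+\phi_{d-1})$, these numbers satisfy
$$k_d^++k_d^-=(a+b)\cos\beta_d,\qquad k_d^+-k_d^-=(a-b)z_d,\qquad4k_d^+k_d^-=B+\mu.\tag{A7}$$
In particular $k_d^\pm>0$.

The substitution $v_d=R_d^{1/2}(u_d^+,u_d^-)^\top$ turns (A5) into $t$ times the sum of two Jacobi forms. Their operators $\mathcal J_t^\pm$ have couplings $k_d^\pm$ and diagonal $t+\lambda_d^\pm/t$.

A constant sequence $v_d=w$ with $S_0w=tw$ solves the Euler equations of (A5), because they reduce to $(\Omega_d-\Omega_d^\top)w=0$. The choices $w=(1,0)$, $t=a$ and $w=(0,1)$, $t=b$ give
$$\mathcal J_a^+x=0,\qquad\mathcal J_a^-y=0,\qquad\mathcal J_b^+y=0.\tag{A8}$$

Since $y_d>0$ for $1\le d\le D$, the Lemma shows that $\mathcal J_a^-$ is nonnegative, with null vectors proportional to $y$. The same holds for $\mathcal J_a^+$ if $a=b$. These null vectors correspond to $v_d=(I-R_d)w$ with $S_0w=aw$. When $s_k=a$, they are generated by conjugation with rotations in the plane of $w$ and $e_k$. Such rotations commute with $S$, so the null vectors are tangent to $\mathcal T$.

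If $a>b$, Step 5 shows that $\mathcal J_a^+$ is positive definite. Finally, for $t>a$ both forms are positive definite, because their diagonals exceed those at $t=a$ by $(t-a)(1-\lambda_d^\pm/(ta))>0$.

*Step 5: the operator $\mathcal J_a^+$ when $a>b$.* Let $p$ be the largest integer below $L/2$, so that $x_d>0$ for $d\le p$. Put $g_d=k_d^+\sin\beta_d$.

The numbers $z_1,\dots,z_{p+1}$ strictly decrease. By Step 1, $z_{p+1}$ equals $-1$ for odd $L$ and $-z_1$ for even $L$. Hence $z_d>z_{p+1}$ and $|z_d|\le|z_{p+1}|$ for $1\le d\le p$. By (A7), $k^+$ increases strictly with $z$, and $\cos\beta$ increases with $|z|$. Therefore
$$g_d>g_{p+1}\qquad(1\le d\le p).$$

Define
$$\psi_d=\psi_{L-d}=y_d+x_d\sum_{l=d+1}^p\frac{g_l-g_{p+1}}{k_l^+x_lx_{l-1}}\qquad(0\le d\le p),$$
and set $\psi_{L/2}=1$ if $L$ is even. Every $\psi_d$ is positive, including $\psi_0$.

The Wronskian $w_d=k_d^+(\psi_dx_{d-1}-\psi_{d-1}x_d)$ equals $g_{p+1}$ for $1\le d\le p+1$. Since $\mathcal J_a^+x=0$, we get
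$$x_d(\mathcal J_a^+\psi)_d=w_d-w_{d+1}=0\qquad(1\le d\le p).$$
By reflection, $\mathcal J_a^+\psi$ also vanishes at the mirror sites.

Only the middle site for even $L$ remains. There and at both its neighbours $\psi=y$. Also $\lambda_{L/2}^+=\mu b^2/B<b^2$ by (A4). Using $\mathcal J_b^+y=0$,
$$(\mathcal J_a^+\psi)_{L/2}=(a-b)\Big(1-\frac{\lambda_{L/2}^+}{ab}\Big)>0 .$$
The Lemma shows that $\mathcal J_a^+$ is positive definite. ∎

### IV. From the chain to the ensemble: proof of Theorem 2

Let $\theta_A$ have any frames $Q_d$, and let $\theta_B$ have the frames $Q_dC_d^*$. Given a split, orient the edges between the groups from $A$ to $B$. Let $\mathcal K$ be the set of trained states whose chains lie in $\mathcal T$ on those edges and equal the identity on all others.

This set is compact and contains the state of the theorem. It contains no consensus, and $E$ has a constant value $E_0$ on it. Different splits cut different sets of edges, so their sets $\mathcal K$ are disjoint.

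Let $\mathcal U$ be a small compact neighbourhood of $\mathcal K$ in the full parameter space. By the Proposition and Eq. (3), applied to each edge, $E>E_0$ at every trained state of $\mathcal U\setminus\mathcal K$. The compact set $\partial\mathcal U\cap\{E\le E_0\}$ therefore contains no trained state. On that set, $\sum_i\mathcal L(\theta_i)$ exceeds its global minimum $F_0$ by at least some $\varepsilon>0$.

If $0<\sigma E_0<\varepsilon$, it follows that $F>F_0+\sigma E_0$ on all of $\partial\mathcal U$. Since $F=F_0+\sigma E_0$ on $\mathcal K$, the set $\mathcal U$ is a trap.

The averaged network has layers $\frac12Q_d(S+C_d^*SC_{d-1}^{*\top})Q_{d-1}^\top$. By (A6), their product on the twisted plane telescopes to
$$R(\pi)\operatorname{diag}\Big(\prod_dk_d^+,\prod_dk_d^-\Big).$$
Since $R(\pi)=-I$, this is Eq. (4). ∎

To obtain Eq. (5), note that the loss of a unit without data has the unique minimizer $0$. Coupling trained units to it adds a constant to $E$, since they all have the same norm. The same argument therefore gives a trap around $\mathcal K\times\{0\}$.

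As $\sigma\to0$, the minimizers of $F$ in this trap approach $\mathcal K\times\{0\}$. Indeed, any limit point minimizes the local losses and has no larger coupling energy than that set. Stationarity of the third unit reads
$$\theta_3=\frac{\sigma}{3\gamma+2\sigma}(\theta_1+\theta_2).$$
For $a=b$ we have $\phi_d=2\pi d/L$ and $k_d^\pm=a\cos(\pi/L)$, and Eq. (5) follows.

### V. Locking at strong coupling: proof of Theorem 3

Write $\delta=U\Delta V^\top$ with $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_r)$, and put $Z(\theta)=U^\top W(\theta)V$. Constants below depend only on $\delta$ and the supra-network.

*The barrier.* When $\det Z>0$, define
$$\eta(\theta)=\tfrac12|\theta|^2-\tfrac12Lr-\log\det Z,\qquad\Psi(Z)=\tfrac12|Z-\Delta|^2+\gamma\log\det Z .$$
The terms subtracted in $\eta$ are those of the large-depth expansion of the weight norm in [12]. We have
$$\mathcal L=\Psi(Z)+\tfrac12|W-UZV^\top|^2+\gamma\eta+\tfrac12\gamma Lr .$$

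Set $Q_0=V$ and $Q_L=U$. For $1\le d\le D$, let $Q_d$ be a frame spanning the range of $\Theta_d\cdots\Theta_1V$. With $T_d=Q_d^\top\Theta_dQ_{d-1}$ we have $Z=T_L\cdots T_1$. Let $O_d$ be the orthogonal polar factor of $T_d$. Applying $t^2-1-2\log t\ge(t-1)^2$ to the singular values of each $T_d$ gives
$$2\eta\ge\sum_d|\Theta_d-Q_dO_dQ_{d-1}^\top|^2.\tag{A9}$$

Let $Z_0$ be the diagonal matrix with entries $\frac12\big(\delta_k+\sqrt{\delta_k^2-4\gamma}\big)\in[0.85\,\delta_k,\delta_k]$. It is a critical point of $\Psi$. On the ball $\mathcal B=\{|Z-Z_0|\le\delta_r/4\}$ we have $\det Z>0$ and $\|Z^{-1}\|_{\rm op}\le2/\delta_r$. The Hessian of $\Psi$ on $\mathcal B$ is thus at least $1-4\gamma/\delta_r^2\ge\frac12$.

Put $F_1=N[\Psi(Z_0)+\gamma Lr/2]$. Whenever all $Z_i$ lie in $\mathcal B$,
$$F-F_1\ge\sum_i\Big[\tfrac14|Z_i-Z_0|^2+\tfrac12|W_i-UZ_iV^\top|^2+\gamma\eta_i\Big]+\sigma E,\tag{A10}$$
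and every term on the right is nonnegative. Consider the compact set
$$\mathcal U=\big\{Z_i\in\mathcal B\text{ and }\eta_i\le\tfrac1{128}\text{ for all }i,\quad|\theta_i-\theta_j|\le\tfrac18\text{ on all edges}\big\}.$$
On its boundary one of the constraints is an equality. Since $\gamma\le\sigma$ and $\gamma\le\delta_r^2/8$, (A10) gives $F-F_1\ge c\gamma$ there. Here $c=\frac1{128}\min(1,q_{\min}/N)$, where $q_{\min}$ is the smallest edge weight.

*The invariant.* For a state in $\mathcal U$ and an edge $(i,j)$, put $\theta(\tau)=(1-\tau)\theta_i+\tau\theta_j$ for $0\le\tau\le1$. By (A9), each layer of $\theta(\tau)$ is within $\frac14$ of the matrix $Q_dO_dQ_{d-1}^\top$ of unit $i$.

Split a signal $v$ into its parts parallel and perpendicular to the current frame, and suppose that $|v_\perp|\le|v_\parallel|$. After the next layer, the parallel part has norm at least $(1-\frac{\sqrt2}4)|v_\parallel|$. The perpendicular part has norm at most $\frac{\sqrt2}4|v_\parallel|$. The condition is therefore preserved, and a nonzero parallel part stays nonzero. Starting from inputs in the range of $V$, we conclude that $Z(\theta(\tau))$ is invertible for all $\tau$.

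Closing this path by a segment in $\mathcal B$ gives a loop in $GL_r^+$. Its homotopy class is locally constant on $\mathcal U$, and it is trivial at consensus. Prescribing the classes of all edges thus selects a compact subset of $\mathcal U$ whose boundary lies in $\partial\mathcal U$.

For each split, it now suffices to find a state of $\mathcal U$ with $F-F_1<c\gamma$ whose loops are nontrivial exactly on the edges between the groups.

*A twist of low energy.* Fix frames with $Q_0=V$ and $Q_L=U$, and use layers $\Theta_d=Q_dT_dQ_{d-1}^\top$. The $2\times2$ matrices below are extended by the identity to size $r$. Let $\Lambda\ge1$, let $k\ge\Lambda$ be an integer, and put $G=\operatorname{diag}(e^{-\Lambda/k},e^{\Lambda/k})$. Each of the products
$$G^{-k}\begin{pmatrix}1&\tau e^{-2\Lambda}\\0&1\end{pmatrix}G^k=\begin{pmatrix}1&\tau\\0&1\end{pmatrix},\qquad G^{k}\begin{pmatrix}1&0\\-\tau e^{-2\Lambda}&1\end{pmatrix}G^{-k}=\begin{pmatrix}1&0\\-\tau&1\end{pmatrix}$$
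uses $2k+1$ layers. Stack six copies of this pair, then $k$ layers equal to $Z_0^{1/k}$, and fill the remaining depth with identities. This is possible if $L\ge25k+12$.

The resulting network $\theta(\tau)$ is affine in $\tau$, and
$$Z(\theta(\tau))=Z_0M(\tau)^6,\qquad M(\tau)=\begin{pmatrix}1-\tau^2&\tau\\-\tau&1\end{pmatrix}=e^{\omega(\tau)J(\tau)},$$
where
$$\cos\omega=1-\frac{\tau^2}2,\qquad J(\tau)=\frac1{\sqrt{1-\tau^2/4}}\begin{pmatrix}-\tau/2&1\\-1&\tau/2\end{pmatrix},\qquad J^2=-I .$$
As $\tau$ runs from $0$ to $1$, the angle $6\omega$ runs from $0$ to $2\pi$. The loops $e^{6\omega(\tau)J(s\tau)}$, for $0\le s\le1$, deform $M^6$ into one full planar rotation. That loop is nontrivial in $GL_r^+$ for every $r\ge2$.

Assign $\theta(0)$ to one group and $\theta(1)$ to the other. Both compute $UZ_0V^\top$, and $|\theta(1)-\theta(0)|^2=12e^{-4\Lambda}$. Each layer $G^{\pm1}$ contributes $\cosh(2\Lambda/k)-1\le3\Lambda^2/k^2$ to $\eta$. Each shear layer contributes at most $\frac12e^{-4\Lambda}$, and each layer $Z_0^{1/k}$ contributes $\mathcal O(k^{-2})$. Since $\gamma\le\sigma$,
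$$F-F_1\le K_1\big(\gamma\Lambda^2/k+\sigma e^{-4\Lambda}\big).$$

Take $\Lambda=K_2+\frac14\log(\sigma/\gamma)$ and $k=\lceil K_3\Lambda^2\rceil$, with $K_2$ and $K_3$ large. Then $F-F_1<c\gamma$, and (A10) places the state in $\mathcal U$. The condition $L\ge25k+12$ holds if the constant $K$ of the theorem is large enough. Different splits prescribe different classes, so their traps are disjoint.

Finally, $F-F_1<c\gamma$ holds along the whole flow. Together with (A10) and $|Z_0-\Delta|^2\le r\gamma$, this gives $\ell(W_i)\le K\gamma$ for every unit at all times. ∎
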